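# From a Flow Ratio to a Basis Probability: Rounding Flows to Corner Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover for network problems starts from a dense flow and ranks the arcs by an indicator of how likely they are to be basic. Ge, Wang, Xiong, and Ye proposed the flow ratio for this purpose. We ask whether such an indicator can be an actual probability. Is every transport plan the mean of a random basic feasible solution that uses each arc with probability at most a constant times its indicator? We prove that the answer is yes if the flow on an arc is divided by the effective conductance between its ends. Thus feasible trees can match the arc probabilities of a weighted random spanning tree up to an absolute constant, for arbitrary real supplies. By the recent thin tree theorem, the answer is also yes if the flow is divided by the strength of the arc. Independent sampling loses a logarithmic factor in both cases. For the flow ratio, the answer is yes on plans with a spectral gap, but no in general, even if the ratio is maximized over all equivalent formulations of the constraints. The maximized ratio can underestimate the probability by a factor of order $\sqrt{\log n}$ on $n$ nodes.

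*Key words:* linear programming; crossover; network flow problem; optimal transport; randomized rounding; effective resistance

## 1. Introduction

A *basic feasible solution* (BFS) of an uncapacitated minimum cost flow (MCF) problem is supported on a spanning tree. The flow returned by an interior-point method or by the Sinkhorn algorithm is typically positive on every arc. Crossover passes from the second kind of solution to the first, and it begins by guessing which arcs are basic. The guess rests on an *indicator*, a number attached to each arc and read informally as a likelihood. In this paper, we study when that reading is correct.

### 1.1. Challenges for Current Basis Indicators

**Indicators in crossover.** Bixby and Saltzman (1994) ranked variables by their distances to the bounds, and El-Bakry et al. (1994) analyzed the limits of several indicators along interior-point iterations. Ge et al. (2021) brought in the graph structure through the *flow ratio*
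$$r_{ij}:=\frac{f_{ij}}{\min\{D_i,D_j\}},$$
where $D_i$ is the total flow on the arcs at node $i$. They use it to select a candidate spanning tree and to order the columns in column generation. They point out that it has no strong guarantee, and that the distance from a candidate basis to a feasible one is unknown.

In an optimal transport problem, the flow ratio has an exact meaning. Every plan $f$ is the mean of a random BFS $g$, usually in many ways. Since $g_{ij}\le\min\{D_i,D_j\}$, each of these ways satisfies
$$\Pr(g_{ij}>0)\ \ge\ r_{ij}. \tag{1}$$
Can one distribution attain all the bounds (1) up to a constant factor? If not, what should replace the flow ratio? The question is meaningful even when $f$ is optimal, because the optimal face may have many vertices.

**Rounding and sparsification.** For integer supplies, dependent rounding gives an integer flow with mean $f$, and hence $\Pr(g_{ij}>0)\le f_{ij}$ (Gandhi et al. 2006). This settles the assignment problem, but gives little for large or real supplies. By duality, our question is related to the linearization of fixed charges by Balinski (1961), which prices an arc by its flow ratio. See Chen et al. (2026) for the approximability of that problem.

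Graph sparsification offers three other denominators: strength (Benczúr and Karger 1996), effective conductance (Spielman and Srivastava 2011), and edge connectivity (Fung et al. 2011). Independent sampling by any of them preserves cuts after logarithmic or polylogarithmic oversampling. Goel et al. (2009) showed that sampling by strength also preserves a perfect matching in a doubly stochastic matrix. This is the closest earlier feasibility result that we know. Independent sampling cannot avoid the logarithm, since it must hit each of $n$ disjoint bundles of parallel arcs.

Sparsifiers of linear size avoid the logarithm in the total number of arcs (Batson et al. 2012, Reis and Rothvoss 2026), also under linear constraints (Friedland 2026, Peng et al. 2026). A BFS has linear size automatically, so our difficulty lies in the probabilities of individual arcs. Ercan (2026) constructs unbiased spectral sparsifiers from leverage scores. Spectral approximation, however, does not give the flow conservation equations, which we need in every outcome.

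### 1.2. Our Contributions

We decide the question for the flow ratio and for all three denominators above.

- **Effective conductance works.** Every flow can be rounded to a BFS that uses each arc at most a constant times as often as the flow-weighted random spanning tree does (Theorem 1). Consequently, (1) is tight up to the inverse spectral gap of the plan. We also obtain a computable bound on the distance from any candidate tree to a feasible basis.
- **Strength works.** The loss is at most a constant times the thin tree constant (Theorem 2). The latter is bounded according to a recent preprint (OpenAI 2026), which we use nowhere else.
- **Edge connectivity fails.** This denominator gives the largest flow ratio over all formulations of the constraints. For every $\varepsilon>0$, there is a plan in which every rounding uses some arc of ratio at most $\varepsilon$ with probability at least $1-\varepsilon$ (Theorem 3).

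These results are structural. We have not optimized the constants, and we make no claim about running time.

### 1.3. Outline

Section 2 defines roundings and the indicators. Sections 3 and 4 prove the two positive results, and Section 5 gives the counterexample.

### 1.4. Notation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes, no loops, and node-arc incidence matrix $E$. For an arc $a=(i,j)$ and a scalar- or vector-valued function $p$ on $\mathcal N$, put $\nabla_ap:=p(i)-p(j)$. The cut $\delta(S)$ consists of the arcs with exactly one end in $S$. Cuts, paths, and trees ignore directions. We write $x(\Lambda):=\sum_{a\in\Lambda}x_a$, and $\chi_a$ is the $a$-th unit vector. The norm $\|\cdot\|$ is Euclidean, and $t_+:=\max\{t,0\}$.

## 2. Preliminaries

**MCF and transport problems.** We consider
$$\min_x\ c^\top x\quad\text{s.t. } Ex=b,\ x\ge0,$$
with a finite optimal value. In a *transport problem*, every arc goes from a supplier to a consumer, and feasible flows are called *plans*. We fix a feasible flow $f$ and delete the arcs on which it vanishes.

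**Roundings.** A *rounding* of $f$ is a random BFS $g$ with $\mathbb Eg\le f$. The difference $f-\mathbb Eg$ is then a nonnegative circulation. Hence $\mathbb Eg=f$ if $\mathcal G$ has no directed cycle, and in particular for transport problems. In every case $\mathbb E\,c^\top g\le c^\top f$, so all outcomes are optimal if $f$ is. We say that $g$ *uses* $a$ if $g_a>0$.

**Lemma 1.** *Let $\pi\in\mathbb R_+^{\mathcal A}$. Under either of the following conditions, $f$ has a rounding that uses each arc $a$ with probability at most $\pi_a$.*

*(a) Some random feasible flow $x$ with finitely many values has $\mathbb Ex=f$ and $\Pr(x_a>0)\le\pi_a$ for all $a$.*

*(b) For all strictly positive $q,F\in\mathbb R^{\mathcal A}$, some feasible flow $x$ satisfies $q^\top x+F(\operatorname{supp}x)\le q^\top f+F^\top\pi$.*

*Proof.* Every feasible $x$ is a nonnegative circulation plus a convex combination of BFSs supported in $\operatorname{supp}x$. This proves (a). It also shows that $x$ in (b) can be taken to be a BFS.

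Let $Q$ be the convex hull of the pairs $(v,\mathbf 1_{\operatorname{supp}v})$ over all BFSs $v$, plus the nonnegative orthant. We need $(f,\pi)\in Q$. Otherwise, some $(q,F)\ge0$ strictly separates $(f,\pi)$ from $Q$. There are finitely many BFSs, so the separation persists after a small increase of all entries of $(q,F)$. This contradicts (b). ∎

**Three further ratios.** We attach three quantities to each arc $a$, using $f$ as arc weights.

- The *edge connectivity* $\lambda_a$ is the least weight of a cut containing $a$. The *cut ratio* is $\sigma_a:=f_a/\lambda_a$.
- The *strength* $\nu_a$ is the largest $\nu$ such that $a$ lies in an induced subgraph whose cuts all have weight at least $\nu$. The *strength ratio* is $\tau_a:=f_a/\nu_a$.
- The *effective conductance* is
$$\kappa_a(f):=\min\Big\{\sum_{e}f_e(\nabla_ep)^2:\ p\in\mathbb R^{\mathcal N},\ |\nabla_ap|=1\Big\}. \tag{2}$$
The *tree ratio* is $w_a(f):=f_a/\kappa_a(f)$.

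We have $1/\kappa_a=E_{\cdot a}^\top L^\dagger E_{\cdot a}$, where $L=E\operatorname{diag}(f)E^\top$. By Kirchhoff's theorem, $w_a$ is the probability that $a$ belongs to a spanning tree $T$ of its component drawn with probability proportional to $\prod_{e\in T}f_e$ (Lyons and Peres 2016). The definitions give
$$r_a\le\sigma_a\le\min\{w_a,\tau_a\},\qquad w_a,\tau_a\le1 .$$

The last two ratios are incomparable. On a cycle with $N\ge4$ arcs of flow $N$ and one arc of flow $1$, the light arc has $w_a=1/2$ and $\tau_a=1/(N+1)$. If two nodes are joined by $N$ two-arc paths of unit flow and by one arc of flow $\sqrt N$, that arc has $\tau_a=1$ and $w_a\le2/\sqrt N$.

## 3. Rounding by the Tree Ratio

A small example shows what the flow ratio overlooks. For $0<\varepsilon\le1/2$, take the plan
$$f=\begin{pmatrix}1&2\varepsilon\\ \varepsilon&1\end{pmatrix}. \tag{3}$$
Supplier 1 has supply $1+2\varepsilon$, while consumer 1 has demand $1+\varepsilon$. Every plan therefore uses arc $(1,2)$, although $r_{12}<2\varepsilon$. The obstacle is a light cut that no single node reveals. The tree ratio detects it, since $w_{12}\ge\sigma_{12}=2/3$. Our main theorem says that the tree ratio detects every obstacle.

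**Theorem 1.** *Every feasible flow $f$ has a rounding $g$ such that*
$$\Pr(g_a>0)\le C_0\,w_a(f)\quad\text{for all }a\in\mathcal A,\qquad C_0:=160000 .$$

On a connected graph the tree ratios sum to $n-1$, which is also the number of arcs used by a nondegenerate BFS. For nondegenerate problems, the bound is thus tight on average up to $C_0$.

### 3.1. Consequences for Basis Identification

The *spectral gap* $\theta$ of $f$ is the largest number such that
$$\sum_af_a(\nabla_ap)^2\ \ge\ \theta\,\min_{t\in\mathbb R}\sum_{i\in\mathcal N}D_i\,(p(i)-t)^2\quad\text{for all }p\in\mathbb R^{\mathcal N}. \tag{4}$$

**Corollary 1.** *A transport plan $f$ with spectral gap $\theta>0$ is the mean of a random BFS $g$ with*
$$r_a\le\Pr(g_a>0)\le\frac{2C_0}{\theta}\,r_a\quad\text{for all }a .$$

*Proof.* If $a=(i,j)$ and $|\nabla_ap|=1$, the terms $i$ and $j$ of the right-hand sum in (4) total at least $D_iD_j/(D_i+D_j)\ge\min\{D_i,D_j\}/2$. Hence $w_a\le2r_a/\theta$. Apply Theorem 1 and (1). ∎

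If a plan has total mass $m$ and $f_{ij}\ge\mu D_iD_j/m$ for all supplier-consumer pairs, then $\theta\ge\mu$. To see this, take $t$ in (4) to be the $D$-weighted mean of $p$ over the suppliers. In example (3) we get $\theta\ge\varepsilon/2$, so the order $1/\theta$ in Corollary 1 cannot be improved.

Now consider a Sinkhorn plan with regularization $\eta$ and costs in an interval of length $\Delta$. It satisfies $f_{ij}f_{kl}\ge e^{-2\Delta/\eta}f_{il}f_{kj}$, and summing over $k,l$ gives $\theta\ge e^{-2\Delta/\eta}$. For bounded $\Delta/\eta$, the flow ratio is therefore a basis probability up to a constant, whatever the size and the marginals.

**Corollary 2.** *(a) For every spanning tree $T$, some feasible basis has at most $C_0\sum_{a\notin T}w_a$ arcs outside $T$. Its BFS can be chosen optimal if $f$ is optimal.*

*(b) For all fixed charges $F\ge0$, some BFS $v$ satisfies $c^\top v+F(\operatorname{supp}v)\le c^\top f+C_0F^\top w$.*

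*Proof.* For (a), choose an outcome of Theorem 1 that uses at most the expected number of arcs outside $T$. Its support is a forest, which extends to a spanning tree by arcs of $T$. For (b), choose an outcome whose total cost is at most the expectation. ∎

The bound in (a) is smallest when $T$ is a maximum spanning tree for $w$. This is the tree-based identification of Ge et al. with $w$ in place of $r$.

### 3.2. Rerouting Independent Noise

To prove Theorem 1, we will move the flow in a random direction that changes arcs of small tree ratio quickly. Independent noise on the arcs violates flow conservation. The next lemma repairs it with a relative correction of bounded variance on every arc.

**Lemma 2.** *Let $x>0$, let $w=w(x)$, and let $\epsilon\in\{-1,1\}^{\mathcal A}$ be uniformly random. There are vectors $h_a\in\mathbb R^{\mathcal A}$ with $\|h_a\|\le6$ such that, for*
$$d_a:=w_a^{-1/3}\epsilon_a+h_a^\top\epsilon ,$$
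*the vector $(x_ad_a)_{a\in\mathcal A}$ is always a circulation.*

We derive it from a dual inequality. The idea of extracting disjoint balls from nearly orthogonal edge vectors comes from Anari and Oveis Gharan (2015). Here we weight the balls by conductance, which lets us sum over all radii without loss.

**Lemma 3.** *Let $x>0$ and $\kappa=\kappa(x)$. For $Y:\mathcal N\to\mathbb R^{\mathcal A}$, put $\ell_a:=\|\nabla_aY\|$ and $y_a:=|\chi_a^\top\nabla_aY|$. Then*
$$\sum_{a:\,\ell_a>0}\kappa_a\frac{y_a^3}{\ell_a^2}\ \le\ 216\sum_ax_a\ell_a .$$

*Proof.* Fix $\rho>0$ and let $\mathcal A_\rho:=\{a:y_a>8\rho\}$. For each node $i$ met by $\mathcal A_\rho$, let $k(i)$ be the largest $\kappa_a$ among the arcs of $\mathcal A_\rho$ at $i$. Scan these nodes in nonincreasing order of $k$. Keep a node if its image under $Y$ is at distance more than $2\rho$ from the images of all nodes kept before. Let $K$ be the set of kept nodes. The image of each end of $a\in\mathcal A_\rho$ is then within $2\rho$ of $Y(i)$ for some $i\in K$ with $k(i)\ge\kappa_a$.

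First, we bound $\sum_{i\in K}k(i)$ from below. For $t>0$, let $\Pi_t$ be the orthogonal projection onto the span of $\{Y(i):i\in K,\ k(i)\ge t\}$. If $a\in\mathcal A_\rho$ and $\kappa_a\ge t$, this span contains a vector $z$ with $\|z-\nabla_aY\|\le4\rho<y_a/2$. Then $|z_a|\ge y_a/2$ and $\|z\|\le3\ell_a/2$, so
$$(\Pi_t)_{aa}=\|\Pi_t\chi_a\|^2\ge\frac{z_a^2}{\|z\|^2}\ge\frac{y_a^2}{9\ell_a^2}.$$
The trace of $\Pi_t$ is at most $|\{i\in K:k(i)\ge t\}|$. Summing over these arcs and integrating over $t$ gives
$$\sum_{a\in\mathcal A_\rho}\kappa_a\frac{y_a^2}{\ell_a^2}\le9\sum_{i\in K}k(i). \tag{5}$$

Second, we bound the same sum from above. For $i\in K$, define
$$p_i(j):=\big(1-\|Y(j)-Y(i)\|/\rho\big)_+ .$$
The arc that defines $k(i)$ has $\ell_a>\rho$, so $p_i$ drops from $1$ to $0$ across it. By (2), $k(i)\le\sum_ex_e(\nabla_ep_i)^2$.

The functions $p_i$ have disjoint supports, so at most two of them are nonzero on the ends of an arc $e$. If only one is, then $|\nabla_ep_i|\le\min\{1,\ell_e/\rho\}$. If two are, with values $s,s'\in(0,1]$, the triangle inequality gives $\ell_e\ge(s+s')\rho$. In both cases $\sum_i(\nabla_ep_i)^2\le\min\{2,\ell_e^2/\rho^2\}$. Therefore
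$$\sum_{i\in K}k(i)\le\sum_ex_e\min\{2,\ \ell_e^2/\rho^2\}. \tag{6}$$

Finally, combine (5) and (6) and integrate over $\rho\in(0,\infty)$. Arc $a$ lies in $\mathcal A_\rho$ exactly when $\rho<y_a/8$, and $\int_0^\infty\min\{2,\ell^2/\rho^2\}\,d\rho=2\sqrt2\,\ell$. The resulting constant is $8\cdot9\cdot2\sqrt2<216$. ∎

*Proof of Lemma 2.* The set
$$\mathcal K:=\Big\{\sum_ax_aE_{\cdot a}h_a^\top:\ \|h_a\|\le6\text{ for all }a\Big\}\subset\mathbb R^{\mathcal N\times\mathcal A}$$
is compact and convex. Its support function at the matrix with rows $Y(i)$ equals $6\sum_ax_a\ell_a$. Let $M:=-\sum_ax_aw_a^{-1/3}E_{\cdot a}\chi_a^\top$. Hölder's inequality and Lemma 3 give
$$\langle M,Y\rangle\le\sum_ax_aw_a^{-1/3}y_a=\sum_{a:\,\ell_a>0}(x_a\ell_a)^{2/3}\Big(\kappa_a\frac{y_a^3}{\ell_a^2}\Big)^{1/3}\le6\sum_ax_a\ell_a .$$
Thus $M\in\mathcal K$. This means that $\sum_ax_aE_{\cdot a}(w_a^{-1/3}\chi_a+h_a)^\top=0$ for suitable $h_a$. Multiplying by $\epsilon$ proves the claim. ∎

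### 3.3. A Smooth Substitute for the Support

Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and
$$\varphi'(w)=C_0\,(1-20w^{1/3})_+^3 .$$
It is twice continuously differentiable on $(0,\infty)$, and $0\le\varphi(w)\le C_0w$. Since $\int_0^{1/20}3s^2(1-20s)^3\,ds=1/160000$, we have $\varphi(w)=1$ for $w\ge20^{-3}$. For $s=w^{1/3}\in(0,1/20)$,
$$w\varphi''(w)=-\frac{20s}{1-20s}\,\varphi'(w). \tag{7}$$
We use $\varphi(w_a(x))$ in place of the indicator of $x_a>0$. The argument is a static relative of the random walks in discrepancy theory (Lovett and Meka 2015).

*Proof of Theorem 1.* We verify Lemma 1(b). Fix $q,F>0$. For $x\ge0$, define $\kappa_a(x)$ by (2), and put $w_a(x):=0$ if $x_a=0$. The minimum in (2) can be restricted to $p\in[0,1]^{\mathcal N}$, so $\kappa_a$ is continuous. Since $\kappa_a(x)\ge x_a$, the function $w_a$ is lower semicontinuous. Hence
$$\Phi(x):=q^\top x+\sum_aF_a\,\varphi(w_a(x))$$
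is lower semicontinuous and coercive on the feasible set. Let $x$ be a minimizer.

We claim that $w_a(x)\ge20^{-3}$ on $\operatorname{supp}x$. Restrict the graph to this support, write $w_a=w_a(x)$, and take $d$ from Lemma 2. The flow $x_a(t):=x_a(1+td_a)$ is feasible and has the same support for small $|t|$.

First, we differentiate the tree ratios. Let $L=E\operatorname{diag}(x)E^\top$, and let $u_a$ be the unit vector in the direction of $(L^\dagger)^{1/2}E_{\cdot a}$. On the image of $L$ we have $\sum_ew_eu_eu_e^\top=I$. With $H:=\sum_ew_ed_eu_eu_e^\top$,
$$w_a(x(t))=w_a\,(1+td_a)\,u_a^\top(I+tH)^{-1}u_a .$$
Fix $a$, and put $k:=u_a^\top Hu_a$ and $z:=d_a-k$. The derivatives at $t=0$ are
$$w_a'=w_az,\qquad w_a''=2w_a\big(\|Hu_a\|^2-k^2-zk\big). \tag{8}$$

Second, we bound $Hu_a$. Write $H=H_1+H_2$ according to the two terms of $d_e$. Independence of the signs gives
$$\mathbb E\|H_1u_a\|^2=\sum_ew_e^{4/3}(u_e^\top u_a)^2\le\sum_ew_e(u_e^\top u_a)^2=1 .$$
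The matrix with columns $\sqrt{w_e}\,u_e$ has operator norm $1$, so
$$\mathbb E\|H_2u_a\|^2\le\sum_ew_e(u_e^\top u_a)^2\,\mathbb E(h_e^\top\epsilon)^2\le36 .$$
It follows that $\mathbb Ek^2\le\mathbb E\|Hu_a\|^2\le49$. Put $Z:=(\mathbb Ez^2)^{1/2}$ and $s:=w_a^{1/3}$. The triangle inequality gives $Z\ge1/s-6-7$. By (8) and the Cauchy–Schwarz inequality,
$$\mathbb E(w_a')^2=w_a^2Z^2,\qquad\mathbb Ew_a''\le14\,w_a(Z+7). \tag{9}$$

Finally, suppose that $s<1/20$. Then $Z-7\ge(1-20s)/s>0$, and (7) and (9) yield
$$\mathbb E\,\frac{d^2}{dt^2}\varphi(w_a(x(t)))\Big|_{t=0}\le w_a\varphi'(w_a)\Big(14(Z+7)-\frac{20Z^2}{Z-7}\Big)<0 .$$
If $s\ge1/20$, this second derivative is zero, because $\varphi'(w_a)=\varphi''(w_a)=0$. A single arc with $w_a<20^{-3}$ would therefore make the second derivative of $\Phi(x(t))$ negative for some outcome of $d$. This contradicts minimality and proves the claim.

Consequently,
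$$q^\top x+F(\operatorname{supp}x)=\Phi(x)\le\Phi(f)\le q^\top f+C_0F^\top w(f),$$
as Lemma 1(b) requires. ∎

## 4. Rounding by the Strength Ratio

The tree ratio can be large for an arc whose detours are wide but long. The strength ratio does not depend on their length, and it calls for a different proof.

Let $\alpha=\alpha(n)$ be a number with the following property. For every $k\ge1$, every loopless $k$-edge-connected multigraph on at most $n$ nodes has a spanning tree containing at most an $\alpha/k$ fraction of the edges of every cut. Anari and Oveis Gharan (2015) proved that $\alpha$ can be taken polynomial in $\log\log n$. The strong thin tree theorem (OpenAI 2026) states that an absolute constant suffices.

**Theorem 2.** *Every feasible flow $f$ has a rounding $g$ such that $\Pr(g_a>0)\le112\,\alpha\,\tau_a$ for all $a\in\mathcal A$.*

Corollary 2 therefore also holds with $112\alpha\tau$ in place of $C_0w$. Before the proof, we recall a weighted form of the thin tree property. It follows by the packing argument of Oveis Gharan and Saberi (2011), which we include in the Appendix.

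**Lemma 4.** *Let $z>0$ be arc weights on a graph with at most $n$ nodes, such that every cut has weight at least $1$. There is a random spanning tree $T$ with $\Pr(a\in T)\le8\alpha z_a$ for all $a$, and with $|T\cap\delta(S)|\le4\alpha z(\delta(S))$ for all $S$ in every outcome.*

We will place a large flow on a random backbone, and then let the backbone absorb the errors from rounding the other arcs. Completing a thin tree to a circulation is an idea of Asadpour et al. (2017).

*Proof of Theorem 2.* Call $s_a:=\lfloor\log_2\nu_a\rfloor$ the *class* of $a$, and put
$$u_a:=2^{s_a},\qquad z_a:=f_a/u_a\le2\tau_a,\qquad\beta:=8\alpha .$$
Let $\mathcal P_s$ consist of the maximal node sets, singletons allowed, whose induced subgraphs have all cuts of $f$-weight at least $2^s$. The union of two overlapping such sets is another. Thus $\mathcal P_s$ is a partition, and $\mathcal P_{s+1}$ refines it. An arc lies inside a part of $\mathcal P_s$ exactly when its class is at least $s$.

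First, we build the backbone. Let $U\in\mathcal P_s$ and $\emptyset\ne S\subsetneq U$. Take the largest $t\ge s$ for which $S$ splits a part $W\subseteq U$ of $\mathcal P_t$. The arcs of $\delta(S)$ inside $W$ have class exactly $t$ and total flow at least $2^t$. Hence every cut of the subgraph induced by $U$ has $z$-weight at least $1$.

For each $s$ between the smallest and the largest class, and each nonsingleton $U\in\mathcal P_s$, draw a tree from Lemma 4 and retain its arcs of class $s$. Let $B$ be the set of all retained arcs. By downward induction on $s$, every part of $\mathcal P_s$ is connected by arcs of $B$ of class at least $s$. Moreover, $\Pr(a\in B)\le\beta z_a$, and for every $S\subseteq\mathcal N$,
$$u(B\cap\delta(S))\le4\alpha\sum_{a\in\delta(S)}z_a\sum_{s\le s_a}2^s=\beta f(\delta(S)). \tag{10}$$

Second, we move flow onto $B$. Let $u^B$ equal $u$ on $B$ and zero elsewhere. By (10) and the max-flow min-cut theorem, there is a signed vector $h$ with $|h_a|\le\beta f_a$ such that $v:=u^B+h$ is a circulation. Note that $\mathbb Ev_a\le2\beta f_a$. The vector
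$$x:=f+\frac{v-\mathbb Ev}{3\beta}$$
therefore satisfies $Ex=b$, $\mathbb Ex=f$, and $x\ge u^B/(3\beta)$.

Finally, we round the other arcs, conditionally on $B$. Fix a class $s$ and put $\omega_s:=2^s/(6\beta)$. Each arc $a\notin B$ of class $s$ forms a cycle with arcs of $B$ of class at least $s$. Send $x_a$ units around this cycle in the direction of $a$, and sum over all such $a$. The result is a signed circulation that equals $x_a$ on each of these arcs.

By total unimodularity of $E$, this circulation is the mean of a random circulation obtained by rounding every entry up or down to an adjacent multiple of $\omega_s$. Entries that are already multiples stay fixed. Let $\xi^s$ be the rounding error, and put $x':=x+\sum_s\xi^s$. Then $Ex'=b$ and $\mathbb Ex'=f$.

An arc $a\in B$ changes by at most $\sum_{s\le s_a}\omega_s=u_a/(3\beta)$, so it stays nonnegative. On an arc $a\notin B$, the value $x'_a$ is a nonnegative multiple of $\omega_{s_a}$. Thus $x'$ is feasible, and Markov's inequality gives
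$$\Pr(x'_a>0)\le\Pr(a\in B)+\frac{f_a}{\omega_{s_a}}\le7\beta z_a\le112\,\alpha\,\tau_a .$$
Lemma 1(a) completes the proof. ∎

## 5. Limits of the Flow Ratio

For general constraints $Ax=b$, Ge et al. define the flow ratio of a variable as its largest share $|A_{ki}x_i|/\sum_j|A_{kj}x_j|$ in any row $k$. One could try to repair example (3) by adding redundant rows. The row $p^\top E$ gives arc $a$ the share
$$\frac{f_a|\nabla_ap|}{\sum_ef_e|\nabla_ep|}.$$
The denominator equals $\int f(\delta(\{p>t\}))\,dt\ge\lambda_a|\nabla_ap|$, with equality for the indicator of a minimum cut. So the largest flow ratio over all equivalent systems of equations is exactly the cut ratio $\sigma_a$.

The cut ratio handles example (3), and one might expect it to satisfy a common strengthening of Theorems 1 and 2. It does not.

**Theorem 3.** *For every integer $k\ge1$ and every $\gamma>0$, there are a transport plan $f$ on $n=2\cdot4^k+1$ nodes and a set $\Lambda$ of arcs with $\sigma_a\le\gamma$ for all $a\in\Lambda$, such that every rounding $g$ of $f$ satisfies*
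$$\max_{a\in\Lambda}\Pr(g_a>0)\ \ge\ 1-\frac1{k\gamma^2}.$$

With $\gamma=\varepsilon$ and $k\ge\varepsilon^{-3}$, an arc of cut ratio at most $\varepsilon$ is used with probability at least $1-\varepsilon$. With $\gamma=\sqrt{2/k}$, some probability exceeds the cut ratio by a factor of at least $\sqrt{k/8}=\Omega(\sqrt{\log n})$.

The proof uses diamond graphs. It is a flow analogue of the argument by which Newman and Rabinovich (2003) bounded their Euclidean distortion from below.

*Proof.* Let $\mathcal H_0$ be a single oriented edge. Obtain $\mathcal H_i$ from $\mathcal H_{i-1}$ by replacing every edge $uv$ with two oriented paths $upv$ and $uqv$ through new nodes $p$ and $q$. Call $pq$ a *diagonal of level $i$*. There are $4^{i-1}$ such diagonals, and $\mathcal H_k$ has $4^k$ edges.

The suppliers are the nodes of $\mathcal H_k$. Each edge of $\mathcal H_k$ has a consumer that receives one unit from each of its ends. Each diagonal $pq$ of level $i$ has a consumer $m$ that receives $\gamma M_i$ from $p$ and $M_i$ from $q$, where $M_i:=2^{k-i+1}$. This defines $f$, and with it the supplies and demands. The number of nodes is $2\cdot4^k+1$. Let $\Lambda$ consist of the arcs $(p,m)$.

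First, we bound the cut ratios. An edge of $\mathcal H_i$ expands into a subgraph of $\mathcal H_k$ with $2^{k-i}$ edge-disjoint paths between its ends. The ends of a diagonal of level $i$ are therefore joined by $M_i$ disjoint paths of unit-flow arcs. A cut containing $(p,m)$ either contains $(q,m)$ or separates $p$ from $q$. In both cases its weight is at least $M_i$, so $\sigma_{pm}\le\gamma$.

Next, let $g$ be any plan supported on the arcs of $f$. For an edge $uv$ of $\mathcal H_k$ with consumer $m$, put $z_{uv}:=g_{um}-1\in[-1,1]$. For a diagonal $pq$ of level $i$ with consumer $m$, put $y_{pq}:=g_{pm}-\gamma M_i$. Since $g$ and $f$ have the same marginals, $z$ and $y$ form a signed circulation on $\mathcal H_k$ together with all diagonals.

Suppose we have such a circulation on $\mathcal H_i$ and the diagonals of levels at most $i$. For an edge $uv$ of $\mathcal H_{i-1}$, conservation at its new nodes gives
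$$z_{up}-z_{pv}=y_{pq}=z_{qv}-z_{uq}.$$
We may thus define $z_{uv}:=z_{up}+z_{uq}=z_{pv}+z_{qv}$. This yields a circulation on $\mathcal H_{i-1}$ and the diagonals of levels at most $i-1$.

The vector $(z_{up},z_{pv},z_{uq},z_{qv})$ has inner products $z_{uv}$ and $y_{pq}$ with the orthonormal vectors $\frac12(1,1,1,1)$ and $\frac12(1,-1,-1,1)$. Hence
$$z_{up}^2+z_{pv}^2+z_{uq}^2+z_{qv}^2\ \ge\ z_{uv}^2+y_{pq}^2 .$$
Summing over all edges and levels, we obtain
$$4^k\ \ge\sum_{uv\in\mathcal H_k}z_{uv}^2\ \ge\sum_{\text{diagonals }pq}y_{pq}^2 . \tag{11}$$

Finally, let $g$ be a rounding, and put $\pi:=\max_{a\in\Lambda}\Pr(g_a>0)$. On a diagonal of level $i$, we have $y_{pq}^2=\gamma^2M_i^2$ with probability at least $1-\pi$. Taking expectations in (11) gives
$$4^k\ge(1-\pi)\gamma^2\sum_{i=1}^k4^{i-1}\,4^{k-i+1}=(1-\pi)\,k\gamma^2\,4^k,$$
which is the claim. ∎

The zero entries of this plan are not essential. Mix $f$ with a small amount of the product plan that has the same marginals. As that amount tends to zero, the cut ratios on $\Lambda$ converge, and every limit of roundings is a rounding of $f$. Theorem 3 thus holds for strictly positive plans, up to an arbitrarily small error. Every such plan is a central-path point for the costs $c_a=1/f_a$, and a Sinkhorn plan for $c_a=-\log f_a$.

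We do not know whether $\sqrt{\log n}$ is the true order of the loss for the cut ratio. We also leave open whether one rounding can satisfy the bounds of Theorems 1 and 2 at the same time.

## Appendix. Proof of Lemma 4

Choose an even integer $K\ge1/\min_az_a$, and replace each arc $a$ by $\lceil Kz_a\rceil\le2Kz_a$ parallel edges. The resulting multigraph is $K$-edge-connected.

Suppose we have removed $j\le K/(4\alpha)$ edge-disjoint spanning trees, each containing at most a $2\alpha/K$ fraction of every original cut. At least half of every cut remains, so the remaining multigraph is $K/2$-edge-connected. By the definition of $\alpha$, it contains another such tree. We thus obtain at least $K/(4\alpha)$ edge-disjoint trees.

Let $T$ be a uniformly random one of them. Then
$$\Pr(a\in T)\le\frac{2Kz_a}{K/(4\alpha)}=8\alpha z_a,\qquad|T\cap\delta(S)|\le\frac{2\alpha}{K}\cdot2Kz(\delta(S))=4\alpha z(\delta(S)).\qquad∎$$
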